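# One Perturbation Argument for Finding Dense Components in a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar proved that the Kannan–Vinay density of a directed graph can be computed exactly by linear programming and within a factor of 2 by greedy deletion. He also proved the corresponding theorems for undirected graphs. We derive all four theorems, for the same programs and greedy algorithms, from one observation: lowering part of an optimal solution by a constant cannot improve its ratio of value to budget. Lowering the whole support gives exactness, with no rounding step. Lowering a single vertex gives the degree bound behind the factor 2.

## 1 Introduction

The densest subgraph problem asks for a set of vertices that induces as many edges per vertex as possible. It can be solved by network flows [5, 14], and removing vertices of small degree approximates it well [1, 3, 9]. Kannan and Vinay [6] proposed a version for directed graphs. Charikar [3] showed that this version too can be solved in polynomial time, and that it has a greedy 2-approximation. These are the main results of his paper, and we reprove both.

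The existing proofs use two separate arguments. For exactness, one cuts a fractional solution at every threshold, integrates the vertex and edge counts of the resulting sets, and deduces that some threshold is good. This is the argument of [3], where the directed case also uses the Cauchy–Schwarz inequality, and it is still the one given in [4, 10]. Balalau et al. [2] showed for undirected graphs that the support of an optimal solution is already densest. The survey [10, §2.1.2] describes this as the outcome of a more sophisticated analysis.

For the approximation guarantee, Charikar assigns edges to vertices so as to build a dual solution. Khuller and Saha [8] instead bound the degrees inside a densest subgraph and consider the first of its vertices to be deleted. Directed versions of the degree bound appear in [12] and [13, Lemma 3.1].

We replace the threshold argument and the separate degree bound by a single subtraction, Lemma 1. Perturbing an optimum on its support is a standard device in linear programming, but we know of no earlier use of it to prove these theorems. The remaining steps are known, and we include their proofs. The first-deletion step is from [8]. The passage from directed graphs to vertex-weighted undirected graphs is due to Sawlani and Wang [15] and is implicit in [3]; see also [11, §3.4].

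### 1.1 Definitions and Notation

Graphs have $n$ vertices, $m\ge 1$ edges and no parallel edges. Undirected graphs have no loops.

**Definition 1.** Let $G(V,E)$ be undirected, with vertex weights $w_i>0$. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $w(S)=\sum_{i\in S}w_i$. Put
$$f(S)=\frac{|E(S)|}{w(S)},\qquad f(G)=\max_{\emptyset\ne S\subseteq V}f(S).$$

Unit weights give the usual density. We write $\deg_S(i)$ for the number of neighbors of $i$ in $S$.

**Definition 2.** Let $G(V,E)$ be directed. For $S,T\subseteq V$, possibly overlapping, let $E(S,T)$ be the set of edges with tail in $S$ and head in $T$. Put
$$d(S,T)=\frac{|E(S,T)|}{\sqrt{|S||T|}},\qquad d(G)=\max_{S,T\subseteq V}d(S,T),$$
where $d(S,T)=0$ if $S$ or $T$ is empty.

A set or pair attaining the maximum is *densest*. The *support* of a nonnegative vector is the set of indices at which it is positive.

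Theorems 1–4 below contain the theorems with the same numbers in [3]. The only outside result we use is that rational linear programs can be solved in polynomial time [7], and it enters only the running time in Theorem 3.

The simplification lies in the proof of exactness, and in obtaining both kinds of theorem from one argument. Taken alone, the approximation guarantee already has very short proofs. There our gain is only that it needs no lemma of its own.

## 2 Exact Algorithm for $f(G)$

With vertex weights, Charikar's program $P(G)$ is to maximize $\sum_{ij\in E}x_{ij}$ over nonnegative $x,y$ subject to
$$x_{ij}\le y_i,\quad x_{ij}\le y_j\qquad(ij\in E),\tag{1}$$
$$\sum_i w_iy_i\le 1.\tag{2}$$

The feasible region is compact. Let $\lambda$ be the optimal value. Placing $1/w(S)$ on the vertices and edges of a set $S$, and $0$ elsewhere, gives a solution of value $f(S)$. Hence $\lambda\ge f(G)>0$.

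Every nonnegative $(x,y)$ satisfying (1) also satisfies
$$\sum_{ij}x_{ij}\le\lambda\sum_i w_iy_i.\tag{3}$$
Indeed, either it is zero, or it becomes feasible on division by $\sum_i w_iy_i$.

**Lemma 1.** *Let $(x,y)$ be optimal and let $Y$ be the support of $y$. For every $U\subseteq Y$, at least $\lambda w(U)$ edges of $E(Y)$ have an endpoint in $U$.*

*Proof.* Let $\epsilon$ be the smallest positive coordinate of $(x,y)$. Subtract $\epsilon$ from $y_i$ for each $i\in U$, and from each positive $x_{ij}$ whose edge has an endpoint in $U$. Say there are $k$ such edges. By (1), they all lie in $E(Y)$.

The new vector is nonnegative. It satisfies (1), because whenever $y_i$ is lowered, each $x_{ij}$ is lowered too or is zero. So (3) and (2) give
$$\lambda-\epsilon k\le\lambda\bigl(1-\epsilon\,w(U)\bigr),$$
that is, $k\ge\lambda w(U)$. ∎

**Theorem 1.** *The optimal value of $P(G)$ is $f(G)$. For every optimal solution $(x,y)$, the support $Y$ of $y$ is densest.*

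*Proof.* Since $\lambda>0$, the set $Y$ is nonempty. Lemma 1 with $U=Y$ gives $f(Y)\ge\lambda\ge f(G)$. ∎

## 3 Greedy 2-approximation for $f(G)$

Starting from $S=V$, the greedy algorithm repeatedly deletes a vertex $i\in S$ minimizing $\deg_S(i)/w_i$, with ties broken arbitrarily. It returns the nonempty set of largest density that it has met.

**Theorem 2.** *The greedy algorithm returns a set of density at least $f(G)/2$.*

*Proof.* Take $Y$ as in Lemma 1. Let $i$ be the first vertex of $Y$ to be deleted, and let $S\supseteq Y$ be the current set just before its deletion. The greedy rule and Lemma 1 with $U=\{i\}$ give, for every $j\in S$,
$$\frac{\deg_S(j)}{w_j}\ge\frac{\deg_S(i)}{w_i}\ge\frac{\deg_Y(i)}{w_i}\ge\lambda.$$
Multiplying by $w_j$ and summing gives $2|E(S)|\ge\lambda w(S)$. Thus $f(S)\ge\lambda/2\ge f(G)/2$. ∎

## 4 Exact Algorithm for $d(G)$

Now let $G$ be directed, and let $C=\{a/b: a,b\in\{1,\dots,n\}\}$. For $c>0$, Charikar's program $LP(c)$ is to maximize $\sum_{ij\in E}x_{ij}$ over nonnegative $x,s,t$ subject to
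$$x_{ij}\le s_i,\quad x_{ij}\le t_j\quad(ij\in E),\qquad\sum_i s_i\le\sqrt c,\qquad\sum_j t_j\le\frac1{\sqrt c}.$$
Write $OPT(c)$ for its optimal value.

Form an undirected graph $H_c$ with two copies of each vertex $i$: a tail copy $i'$ of weight $1/(2\sqrt c)$ and a head copy $i''$ of weight $\sqrt c/2$. Each directed edge $ij$ becomes the edge $i'j''$. A pair $S,T$ then corresponds to a vertex set $S'\cup T''$ with $|E(S,T)|$ edges and weight
$$\tfrac12\bigl(|S|/\sqrt c+\sqrt c\,|T|\bigr)\ge\sqrt{|S||T|}.$$
Consequently, whenever this set is nonempty,
$$f(S'\cup T'')\le d(S,T).\tag{4}$$

Fix a densest pair $S^*,T^*$, and put $c^*=|S^*|/|T^*|\in C$.

**Lemma 2.** *For every $c>0$ we have $OPT(c)\le f(H_c)\le d(G)$. Both inequalities are equalities for $c=c^*$.*

*Proof.* Setting $y_{i'}=s_i$ and $y_{j''}=t_j$ turns a feasible solution of $LP(c)$ into one of $P(H_c)$, since each side contributes at most $1/2$ to (2). Theorem 1 now gives the first inequality, and (4) gives the second.

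For $c=c^*$, let $s,t,x$ equal $1/\sqrt{|S^*||T^*|}$ on $S^*$, $T^*$ and $E(S^*,T^*)$ respectively, and $0$ elsewhere. This is feasible for $LP(c^*)$ and has value $d(G)$. ∎

**Theorem 3.** *We have $d(G)=\max_{c\in C}OPT(c)$. If $c$ attains this maximum and $(x,s,t)$ is any optimal solution of $LP(c)$, then the supports $S$ of $s$ and $T$ of $t$ form a densest pair. In particular, $d(G)$ and a densest pair can be computed in polynomial time.*

*Proof.* The formula follows from Lemma 2. For a maximizing $c$, the solution has value $d(G)=f(H_c)$, so it is also optimal for $P(H_c)$. By (4) and Theorem 1,
$$d(S,T)\ge f(S'\cup T'')=f(H_c)=d(G).$$

For the running time, multiply all variables of $LP(c)$ by $\sqrt c$. The two budgets become the rational numbers $c$ and $1$, and the supports are unchanged. Solve these at most $n^2$ programs, and keep the pair of supports with the largest $d(S,T)^2$. ∎

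## 5 Approximation Algorithm for $d(G)$

Charikar's algorithm makes the following run for each $c\in C$, and returns the best pair met in any run.

1. Start with $S=T=V$.
2. Let $d_S$ be the least number of edges that a vertex of $S$ sends to $T$. Let $d_T$ be the least number that a vertex of $T$ receives from $S$.
3. If $\sqrt c\,d_S\le d_T/\sqrt c$, delete from $S$ a vertex attaining $d_S$. Otherwise delete from $T$ a vertex attaining $d_T$.
4. Repeat from Step 2 until $S$ or $T$ is empty.

**Theorem 4.** *The algorithm returns a pair of density at least $d(G)/2$.*

*Proof.* In the subgraph of $H_c$ induced by $S'\cup T''$, the least ratio of degree to weight is $2\sqrt c\,d_S$ among tails and $2d_T/\sqrt c$ among heads. So the run is the algorithm of Section 3 applied to $H_c$, stopped at a point where no edges remain. Later sets would have density zero, so stopping loses nothing.

By Theorem 2 and (4), the run meets a pair with $d(S,T)\ge f(H_c)/2$. For $c=c^*$, this is $d(G)/2$ by Lemma 2. ∎

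*Remark 1.* Theorem 4 by itself can be proved without any linear program, by condensing the edge assignment of [3] into a pigeonhole step. Put $a=|S^*|$, $b=|T^*|$ and $e=|E(S^*,T^*)|$. For $c=a/b$, Step 3 chooses the smaller of $a\,d_S$ and $b\,d_T$.

Each of the $e$ edges disappears when its tail or its head is deleted, so the $a$ tails or the $b$ heads account for at least $e/2$ of them. Hence at some step the chosen quantity is at least $e/2$, and then both quantities are. At that step
$$d(S,T)^2=\frac{|E(S,T)|}{|S|}\cdot\frac{|E(S,T)|}{|T|}\ge d_Sd_T\ge\frac{e^2}{4ab}=\frac{d(G)^2}{4}.$$

*Remark 2.* As noted in [3], a coarse grid of ratios suffices at a small loss. If $|\ln(c/c^*)|=\delta$, the set corresponding to $S^*,T^*$ has weight $\sqrt{|S^*||T^*|}\cosh(\delta/2)$ in $H_c$. Hence $f(H_c)\ge d(G)\,e^{-\delta^2/8}$.

Let $0<\eta\le1$, and let $\ln c$ range over $[-\ln n,\ln n]$ in steps of $\sqrt\eta$. One of these $O(1+\log n/\sqrt\eta)$ values has $f(H_c)\ge d(G)/(1+\eta)$. On this grid, solving $P(H_c)$ gives a $(1+\eta)$-approximation, and the greedy runs give a $2(1+\eta)$-approximation.

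**Running Time.** The greedy algorithms are those of [3], and the implementation there applies. Keep the vertices in lists by degree, with separate lists for $S$ and $T$ in the directed case. Each edge causes at most one move between lists, and each deletion lowers a minimum degree by at most one. One directed run, or one undirected run with unit weights, therefore takes $O(m+n)$ time.

## 6 Conclusion

Exactness and the degree bound behind the factor 2 are the two extreme cases, $U=Y$ and $|U|=1$, of Lemma 1. The proofs of Theorems 1–4 also apply to positive edge weights (rational ones, for the running time in Theorem 3). One weights the objective and replaces each count of edges by their total weight.

Lemma 1 concerns optimal solutions only, which is all that these theorems require. To extract a dense subgraph from a solution that is merely feasible, one should still use the threshold rounding of [3].

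## References

1. Y. Asahiro, K. Iwama, H. Tamaki and T. Tokuyama. Greedily finding a dense subgraph. *Journal of Algorithms*, 34(2):203–221 (2000).
2. O. D. Balalau, F. Bonchi, T-H. H. Chan, F. Gullo and M. Sozio. Finding subgraphs with maximum total density and limited overlap. *Proc. WSDM* (2015).
3. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *Proc. APPROX*, LNCS 1913, 84–95 (2000).
4. M. Dinitz, S. Kale, S. Lattanzi and S. Vassilvitskii. Almost tight bounds for differentially private densest subgraph. arXiv:2308.10316.
5. A. V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley (1984).
6. R. Kannan and V. Vinay. Analyzing the structure of large graphs. Manuscript (1999).
7. L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194 (1979).
8. S. Khuller and B. Saha. On finding dense subgraphs. *Proc. ICALP* (2009).
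9. G. Kortsarz and D. Peleg. Generating sparse 2-spanners. *Journal of Algorithms*, 17(2):222–236 (1994).
10. T. Lanciano, A. Miyauchi, A. Fazzone and F. Bonchi. A survey on the densest subgraph problem and its variants. arXiv:2303.14467.
11. R. Li and K. Quanrud. Approximate fully dynamic directed densest subgraph. arXiv:2312.07827.
12. C. Ma, Y. Fang, R. Cheng, L. V. S. Lakshmanan, W. Zhang and X. Lin. Efficient algorithms for densest subgraph discovery on large directed graphs. *Proc. SIGMOD* (2020).
13. S. Mitrović, T. Pan, M. Qaempanah and M. A. Raeisi. New parallel and streaming algorithms for directed densest subgraph. arXiv:2509.21729.
14. J.-C. Picard and M. Queyranne. A network flow solution to some nonlinear 0-1 programming problems, with applications to graph theory. *Networks*, 12:141–159 (1982).
15. S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. *Proc. STOC* (2020). arXiv:1907.03037.
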